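\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\tb}{\bar\theta}

\title{A Pythagorean Law for Confounding and Selection in Generalization and Transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An effect transported from an observational study can be wrong for two reasons: hidden confounding in the source population, and hidden selection into it. We determine how the two combine in the worst case. We assume a binary treatment, a bounded outcome and positivity, and the target may record only some of the source covariates. Let divergences measuring the two violations be at most $\delta_1^2$ and $\delta_2^2$, and let $\Sigma$ be the source part of the efficiency bound. For chi-squared divergences the bias is at most $\{\Sigma(\delta_1^2+\delta_2^2)\}^{1/2}$. For violations below an explicit size, this is sharp if and only if the share due to selection lies in an explicit interval. For all locally quadratic divergences and all shares, we find the sharp bounds to first order in $(\delta_1,\delta_2)$. For vanishing violations we derive the local asymptotic minimax risk, which the doubly robust estimator attains under the usual rate conditions. Finally, we find first-order sharp bounds from any number of studies whose small disagreements lie strictly within the allowed violations. In a balanced model, when an unrepresentative trial and a confounded but representative study agree, their worst-case biases combine like the standard errors of independent estimates. Repeating either design gains nothing.
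\end{abstract}

\section{Introduction}

The bias of an estimated effect in a target population has an internal part, due to confounding, and an external part, due to selection \citep{imai,westreich}. Both are present when the source study is observational. \citet{zeng} develop efficiency theory for this setting, allowing the target to record only a subset of the source covariates. Their sensitivity analysis bounds each violation on the outcome scale and adds the results. They leave two related problems open: sensitivity analysis with models like those used for a single population, and the combination of several sources that may be confounded or unrepresentative.

Each violation is well studied alone. For confounding, \citet{dorn} show that under the odds-ratio model of \citet{tan} the extremes for the two arms can be attained together. \citet{jin} and \citet{zhang} study divergence models, and the latter note that simultaneous attainment is then unclear. For selection into a trial, see \citet{nie}, \citet{huang} and \citet{asiaee}. The closest work allows both violations: \citet{lanners} estimate bounds on mean effects in data fusion, and \citet{wang} derives nested bounds on counterfactual distribution functions. To our knowledge, sharp bounds on the effect have not been derived when the restrictions are placed on how the unmeasured variables, taken together, influence treatment and participation.

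We show that the two worst cases compete. Confounding does most harm when hidden variables move the two potential outcomes together. Selection does most harm when they move them apart. The data fix the total variation available for these two purposes, and this total is the source part $\Sigma$ of the efficiency bound. For a binary treatment and a bounded outcome under positivity, this has three consequences.

First, the worst-case biases do not add. For chi-squared divergences, the sharp bias bound is exactly $\{\Sigma(\delta_1^2+\delta_2^2)\}^{1/2}$ in an explicit region of sensitivity parameters, and there is an exact analogue for relative entropy. A first-order formula covers every locally quadratic divergence and every ratio $\delta_2/\delta_1$. Second, in the Pythagorean region, small violations affect the minimax risk exactly as if the source sample size $n_1$ were replaced by $(n_1^{-1}+\delta_1^2+\delta_2^2)^{-1}$. Third, the identified set from several studies can be strictly smaller than the intersection of their separately sharp intervals. We determine it to first order for studies that nearly agree. This supports triangulation across designs \citep{lawlor} without any assumption that their biases are independent or of opposite sign. The gain is in identification, and so differs from the combination of independent tests in \citet{rosenbaum}.

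Several ingredients are known. The variance identity in Lemma \ref{lem:id} is a form of the formula of \citet{neyman}, whose unidentified term was bounded sharply by \citet{aronow}. Cauchy--Schwarz bounds through omitted weights appear in \citet{chern} and \citet{huang}, and the inequality in Theorem \ref{thm:exact}(a) is of this type. Expansions over small divergence balls are studied by \citet{lam}, locally misspecified models by \citet{armstrong} and \citet{bonhomme}, and effective sample sizes under selection by \citet{meng}. The duality in Section \ref{sec:multi} follows the pattern of optimal recovery \citep{donoho}. Our contribution is to determine what is attainable when confounding and selection are restricted separately, in one study or in several.

Section \ref{sec:prelim} gives the setup. Section \ref{sec:id} derives the sharp bounds for one study, and Section \ref{sec:minimax} the minimax risk. Section \ref{sec:multi} treats several studies, and Section \ref{sec:disc} discusses limitations. Proofs are in the appendix.

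\section{Preliminaries}\label{sec:prelim}

In this section we describe the data, define the target effect in the presence of hidden variables, and collect notation.

\subsection{Data Structure}

We observe $n_1$ independent copies of $Z=(X,A,Y)\sim P$ from the source, with Euclidean covariates $X$, binary treatment $A$ and outcome $Y$. Independently, we observe $n_2$ copies of $V\sim Q$ from the target, where $V$ is a subvector of $X$. Let $n=n_1+n_2$, $\pi(x)=P(A=1\mid X=x)$ and $r=dQ/dP_V$. The following is assumed throughout.

\begin{assumption}\label{as:pos}
Boundedness and positivity: $Y\in[0,1]$, $\epsilon\le\pi\le1-\epsilon$, and $r$ exists with $r\le1/\epsilon$, for a constant $\epsilon>0$.
\end{assumption}

\subsection{Effects of Interest}

Let $U$ collect all unmeasured variables, including the potential outcomes $Y^0,Y^1\in[0,1]$. A \emph{completion} of $(P,Q)$ has two parts. The first is a source law of $(X,U,A)$ under which $(X,A,Y^A)\sim P$ and
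\[
e=\Pr(A=1\mid X,U)\in(0,1).
\]
The second is a weight $w=w(X,U)\ge0$ with $\E(w\mid V)=1$, such that the target law of $(X,U)$ has density $rw$ with respect to the source law. Unmarked expectations refer to the source. The average treatment effect in the target is
\[
\theta=\E\{rw(Y^1-Y^0)\}.
\]
There is no hidden confounding if $e=\pi$, and no hidden selection if $w=1$. The weight $w$ includes any shift in the covariates that the target does not record. Confounding and selection may act through the same components of $U$ or through different ones.

\subsection{Nuisance Functions \& Other Notation}

We use the following quantities.
\begin{itemize}
\item $\mu_a(x)$ and $\sigma_a^2(x)$ are the mean and variance of $Y$ given $X=x,A=a$.
\item $\tau(v)=\E\{\mu_1(X)-\mu_0(X)\mid V=v\}$ and $\tb=\E_Q\,\tau(V)$. This is the functional of \citet{zeng}, and $\theta=\tb$ when $e=\pi$ and $w=1$.
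\item The \emph{arm law} $F_a$ draws $X$ from $P_X$ and then $Y$ from its law given $X$ and $A=a$.
\item A \emph{coupling} is a law $R$ of $(X,Y^0,Y^1)$ with $(X,Y^a)\sim F_a$ for both $a$. The \emph{comonotone} and \emph{antitone} couplings give the two outcomes equal and opposite ranks, given $X$.
\end{itemize}
We write $\|\cdot\|_R$ for the $L_2(R)$ norm, $\|\cdot\|$ for the source $L_2$ norm, and $|\cdot|$ for the Euclidean norm. Define
\begin{align*}
\phi(Z)&=r\left\{\frac{A-\pi}{\pi(1-\pi)}(Y-\mu_A)+\mu_1-\mu_0-\tau\right\},\\
\Sigma&=\E\phi^2=\E\left[r^2\left\{\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}+(\mu_1-\mu_0-\tau)^2\right\}\right].
\end{align*}
By Lemma 1 of \citet{zeng}, the efficient influence function of $\tb$ has source component $\phi$ and target component $\tau-\tb$. The efficient variance is therefore
\[
v_n=\Sigma/n_1+\Var_Q(\tau)/n_2 .
\]
We call a law \emph{balanced} if $V=X$, $\pi=1/2$, and the residual $Y-\mu_A$ has the same symmetric distribution in both arms given $X$.

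\section{Partial Identification}\label{sec:id}

In this section we derive sharp bounds on $\theta$ from one study. Given nonnegative costs $c_1,c_2$ and a budget $\delta=(\delta_1,\delta_2)\in[0,\infty)^2$, the model $\mathcal M(\delta)$ consists of the completions with
\[
\E\,c_1(\pi,e,w)\le\delta_1^2,\qquad \E\,c_2(w)\le\delta_2^2 .
\]
The first condition limits confounding and the second limits selection. Let $\zeta=(e-\pi)/\{\pi(1-\pi)\}^{1/2}$.

\begin{assumption}\label{as:quad}
Locally quadratic costs: for all $\epsilon,\eta\in(0,1/2)$ there are $\beta,\nu>0$ such that the following holds for $\pi\in[\epsilon,1-\epsilon]$. If $|e-\pi|+|w-1|\le\beta$, then
\[
\big|\sqrt{c_1}-|\zeta|\big|\le\eta|\zeta|,\qquad \big|\sqrt{c_2}-|w-1|\big|\le\eta|w-1|.
\]
Otherwise $c_1+c_2\ge\nu(|e-\pi|+|w-1|)$.
\end{assumption}

The simplest example is $c_1=\zeta^2$ and $c_2=(w-1)^2$. Then $\delta_1^2$ bounds the average fraction of the conditional treatment variance explained by $U$, and $\delta_2^2$ bounds the variance of the omitted weight. Mutual information, relative entropy and squared Hellinger distance also qualify after scaling.

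Two completions can be mixed by adding an independent coin to $U$, which mixes their costs and effects linearly. The identified set $\Theta(\delta)$ is therefore an interval containing $\tb$. We denote its endpoints by $\theta^-(\delta)$ and $\theta^+(\delta)$.

Write $\phi^a=\phi(X,a,Y^a)$, and define
\begin{align*}
C&=\{\pi(1-\pi)\}^{1/2}(\phi^1-\phi^0)=r\,\frac{(1-\pi)(Y^1-\mu_1)+\pi(Y^0-\mu_0)}{\{\pi(1-\pi)\}^{1/2}},\\
D&=\pi\phi^1+(1-\pi)\phi^0=r(Y^1-Y^0-\tau),\\
h&=w\left\{\frac{A\pi}{e}+\frac{(1-A)(1-\pi)}{1-e}\right\}.
\end{align*}
Here $C$ measures a subject's hidden prognosis, and $D$ measures the part of the subject's effect not explained by $V$. Reweighting the study by $h$ would remove both violations.

\begin{lemma}\label{lem:id}
For every completion,
\begin{equation}\label{eq:bias}
\theta-\tb=\E\{(h-1)\phi\}=\E\{(w-1)D\}-\E(\zeta C).
\end{equation}
For every coupling $R$, $\|C\|_R^2+\|D\|_R^2=\Sigma$.
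\end{lemma}

Selection acts through $D$ and confounding through $C$. A coupling that makes one of them more variable makes the other less so.

\subsection{Exact Bounds}

Since $\E(h\mid X,U)=w$, a convex function $f$ splits the total divergence $\E f(h)$ into $\E c_1+\E c_2$, where
\begin{equation}\label{eq:costs}
c_1=\E\{f(h)\mid X,U\}-f(w),\qquad c_2=f(w).
\end{equation}
We consider two choices, both satisfying Assumption \ref{as:quad}. Each has a family of extremal weights $h_\kappa(Z)$.
\begin{itemize}
\item \emph{Chi-squared:} $f(t)=(t-1)^2$, so that $c_1=w^2(e-\pi)^2/\{e(1-e)\}$. Put $h_\kappa=1+\kappa\phi$ for $0<\kappa<1/\|\phi\|_\infty$.
\item \emph{Entropy:} $f(t)=2(t\log t-t+1)$, so that $c_1=2w\,\mathrm{KL}\{\mathrm{Bern}(\pi)\,\|\,\mathrm{Bern}(e)\}$. For any $\kappa>0$, put
\[
h_\kappa=\frac{\exp(\kappa\phi)}{m_A}\,\frac{m}{\E(m\mid V)},\qquad m_a=\E\{\exp(\kappa\phi)\mid X,A=a\},\quad m=m_1^\pi m_0^{1-\pi}.
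\]
\end{itemize}
In both cases $\E(h_\kappa\mid V)=1$ and $\E(h_\kappa\mid X,A)$ does not depend on $A$. The tilted arm laws $G_a=h_\kappa(\cdot,a,\cdot)F_a$ thus have a common $X$-marginal. Set
\[
u=\frac{\pi}{h_\kappa(X,1,Y^1)}+\frac{1-\pi}{h_\kappa(X,0,Y^0)}.
\]
Let $b_-$ and $b_+$ be the means of $uf(1/u)$ under the comonotone and antitone couplings of $(G_0,G_1)$, respectively. Both are identified.

\begin{theorem}[Exact sharp bounds]\label{thm:exact}
Suppose $\Sigma>0$ and the costs are \eqref{eq:costs}.
\begin{enumerate}
\item[(a)] In the chi-squared case, for every $\delta$,
\[
\theta^+(\delta)\le\tb+\sqrt{\Sigma(\delta_1^2+\delta_2^2)} .
\]
If $0<|\delta|<\sqrt\Sigma/\|\phi\|_\infty$, equality holds if and only if $b_-\le\delta_2^2\le b_+$, with $\kappa=|\delta|/\sqrt\Sigma$.
\item[(b)] In the entropy case, let $\kappa>0$ and $|\delta|^2=\E f(h_\kappa)$. Then $\theta^+(\delta)\le\tb+\E(h_\kappa\phi)$, with equality if and only if $b_-\le\delta_2^2\le b_+$.
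\end{enumerate}
When equality holds, the bound is attained. The lower endpoint follows on replacing $Y$ by $1-Y$.
\end{theorem}

Within the interval $[b_-,b_+]$, confounding and selection are exact substitutes: only $\delta_1^2+\delta_2^2$ matters.

For example, take no covariates and let $A$ and $Y$ be independent fair coins. Then $\phi=\pm1$ and $\Sigma=1$, and the chi-squared case gives $b_-=|\delta|^3$ and $b_+=|\delta|^2$. With $\delta=(0.3,0.4)$, the identified set is exactly $[-0.5,0.5]$.

\subsection{General Costs and Budgets}

For small violations the particular costs do not matter, and every ratio of the budgets can be treated. Let $q_a(t)$ be the $t$-quantile of $Y$ given $X$ and $A=a$. As $R$ varies, $\|D\|_R^2$ ranges over $[\gamma_-,\gamma_+]$, where
\[
\gamma_-=\E\int_0^1r^2\{q_1(t)-q_0(t)-\tau\}^2dt,\qquad
\gamma_+=\E\int_0^1r^2\{q_1(t)-q_0(1-t)-\tau\}^2dt .
\]
Define
\[
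H(\delta)=\max_R\big(\delta_1\|C\|_R+\delta_2\|D\|_R\big)=\max_{\gamma_-\le\gamma\le\gamma_+}\big(\delta_1\sqrt{\Sigma-\gamma}+\delta_2\sqrt\gamma\big).
\]
For $\delta\ne0$, a maximizer is the point of $[\gamma_-,\gamma_+]$ nearest to $\Sigma\delta_2^2/|\delta|^2$.

\begin{theorem}[First-order sharp bounds]\label{thm:local}
Under Assumption \ref{as:quad}, as $\delta\to0$,
\[
\theta^\pm(\delta)=\tb\pm H(\delta)+o(|\delta|),
\]
uniformly over all $(P,Q)$ satisfying Assumption \ref{as:pos} with a given $\epsilon$.
\end{theorem}

\begin{corollary}\label{cor:add}
Let $\delta_1,\delta_2>0$, and let $B_1=H(\delta_1,0)$ and $B_2=H(0,\delta_2)$ be the first-order bounds for each violation alone.
\begin{enumerate}
\item[(a)] $H(\delta)\le\sqrt\Sigma\,|\delta|$, with equality if and only if $\gamma_-\le\Sigma\delta_2^2/|\delta|^2\le\gamma_+$.
\item[(b)] $H(\delta)\le B_1+B_2$, with equality if and only if $r\sigma_0\sigma_1=0$ almost surely.
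\item[(c)] $H(\delta)\ge(B_1^2+B_2^2)^{1/2}$, with equality for balanced laws.
\end{enumerate}
\end{corollary}

There are three regimes. If confounding dominates, the comonotone coupling is least favorable. If selection dominates, the antitone coupling is. Between them lies the \emph{Pythagorean region} of part (a). For instance, with no covariates, $\pi=0.2$ and a binary outcome with risk $0.08$ in both arms, this region is $\delta_2^2/|\delta|^2\le8/23$.

The mean of $Y^1$ alone corresponds to setting the control outcome to zero. By part (b), the two worst-case biases then do add. Hence the competition cannot be seen by bounding one arm at a time.

\begin{remark}
In generalization, $Q$ describes a population that contains the source. If $\rho(V)$ is the participation probability, the only change is the added constraint $w\ge\rho(V)$. Theorem \ref{thm:exact} remains true when $h_\kappa\ge\rho$, since the extremal $w$ is a harmonic mean of values of $h_\kappa$. Theorem \ref{thm:local} remains true when $\rho\le1-\epsilon$, since the weights constructed in its proof tend uniformly to one.
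\end{remark}

\subsection{Odds-Ratio Models}

Pointwise restrictions are not locally quadratic, but the same method applies. Let $\Delta=Y^1-Y^0$ and $\bar Y=(1-\pi)Y^1+\pi Y^0$.

\begin{proposition}\label{prop:odds}
Under the restrictions $|\operatorname{logit}e-\operatorname{logit}\pi|\le\delta_1$ and $|\log w|\le\delta_2$, the sharp bounds as $\delta\to0$ are
\[
\tb\pm\sup_R\E_R\Big[r\big\{\delta_1|\bar Y-\med_R(\bar Y\mid X)|+\delta_2|\Delta-\med_R(\Delta\mid V)|\big\}\Big]+o(|\delta|).
\]
\end{proposition}

In the fair-coin example, $2|\bar Y-1/2|+|\Delta|=1$, and the supremum is $\max(\delta_1/2,\delta_2)$. To first order, allowing the less harmful violation does not widen the interval at all.

\section{Minimax Risk and Doubly Robust Estimation}\label{sec:minimax}

We now extend the local minimax bound of \citet{zeng} from the functional $\tb$ to the causal effect $\theta$. Their doubly robust estimator is
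\[
\hat\theta^{dr}=\frac1{n_1}\sum_{\text{source}}\hat\phi(Z_i)+\frac1{n_2}\sum_{\text{target}}\hat\tau(V_i).
\]
We cross-fit it with a fixed number of folds of equal size.

\begin{assumption}\label{as:rate}
Nuisance rates: the estimators $\hat\pi,\hat\mu_a,\hat r,\hat\tau$ are uniformly bounded, $\epsilon\le\hat\pi\le1-\epsilon$, their expected $L_2(P)$ errors tend to zero, and
\[
\E\Big(\|\hat\pi-\pi\|\max_a\|\hat\mu_a-\mu_a\|+\|\hat r-r\|\,\|\hat\tau-\tau\|\Big)^2=o(1/n).
\]
\end{assumption}

Let $\mathcal N_n(M)$ contain the pairs $(P',Q')$ whose densities with respect to $P$ and $Q$ lie within $M/\sqrt n$ of one. Write $\Theta'(\delta)$ for the identified set at $(P',Q')$.

\begin{theorem}[Minimax risk]\label{thm:minimax}
Suppose Assumption \ref{as:quad} holds, $n_1/n$ has a limit in $(0,1)$, and $\delta=\delta(n)\to0$ at any rate. Let $\mathcal E_n=v_n+H(\delta)^2$.
\begin{enumerate}
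\item[(a)] For every $\eta>0$ there is an $M$ such that, for all large $n$,
\[
\inf_{\hat\theta}\ \sup_{(P',Q')\in\mathcal N_n(M)}\ \sup_{\theta\in\Theta'(\delta)}\E_{P',Q'}(\hat\theta-\theta)^2\ge\mathcal E_n-\eta(n^{-1}+|\delta|^2).
\]
\item[(b)] Under Assumption \ref{as:rate},
\[
\sup_{\theta\in\Theta(\delta)}\E_{P,Q}(\hat\theta^{dr}-\theta)^2=\mathcal E_n+o(n^{-1}+|\delta|^2).
\]
This is uniform over any class on which Assumptions \ref{as:pos} and \ref{as:rate} hold uniformly.
\end{enumerate}
\end{theorem}

The doubly robust estimator thus remains locally minimax, without knowledge of the budgets or costs. In the Pythagorean region,
\[
\mathcal E_n=\Sigma\left(\frac1{n_1}+\delta_1^2+\delta_2^2\right)+\frac{\Var_Q(\tau)}{n_2}.
\]
Sampling error, confounding and selection enter with the same coefficient, although only the first is random.

\section{Combining Several Studies}\label{sec:multi}

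Studies of one target share its coupling of the potential outcomes. That coupling cannot in general be least favorable for all of them. In this section we determine the resulting gain.

Fix reference laws $P_1,\dots,P_K$ that satisfy Assumption \ref{as:pos} with $r_k\ge\epsilon$. They share the conditional laws of $X$ given $V$ and of $Y$ given $(X,A)$, and hence the value $\tb$. Their propensity scores and laws of $V$ may differ. Study $k$ has budget $s\delta^{(k)}$, where $\delta^{(k)}\ne0$ is fixed and $s\downarrow0$.

We allow the studies to disagree at the same order as their budgets. The observed law $P_{k,s}$ has the propensity score and $V$-marginal of $P_k$, and its arm laws are those of $P_k$ multiplied by $1+s\,d_{ka}(x,y)$. The functions $d_{ka}$ are bounded. Their conditional means $\bar d_k=\E(d_{ka}\mid X,A=a)$ do not depend on $a$ and satisfy $\E(\bar d_k\mid V)=0$. The studies \emph{agree} if all $d_{ka}=0$.

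The \emph{joint identified set} contains the values of $\theta$ arising from completions, one per study and each within its budget, that give the same target law of $(X,Y^0,Y^1)$.

An \emph{allocation} $\mathbf y$ splits the outcome into bounded pseudo-outcomes, $Y=\sum_ky_k(Z)$. Let $y_k^a=y_k(X,a,Y^a)$, and let $C_k,D_k$ be $C,D$ computed under $P_k$ with outcome $y_k$. We now regard a coupling $R$ as a conditional law given $V$. The expectation $\E_{Q,R}$ draws $V$ from $Q$, and the norm $\|\cdot\|_{k,R}$ draws it from $P_k$. Define
\begin{align*}
\Lambda(\mathbf y)&=\sum_k\E_{Q,R}\{d_{k1}(X,Y^1)y_k^1-d_{k0}(X,Y^0)y_k^0\},\\
N(\mathbf y,R)&=\sum_k\big(\delta_1^{(k)}\|C_k\|_{k,R}+\delta_2^{(k)}\|D_k\|_{k,R}\big),\\
H^\pm(\varrho)&=\inf_{\mathbf y}\big\{\pm\Lambda(\mathbf y)+\varrho\max_RN(\mathbf y,R)\big\}.
\end{align*}
The term $\Lambda$ does not depend on $R$. Transporting each $y_k$ from study $k$ and summing the results gives exactly $\tb+s\Lambda(\mathbf y)$.

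\begin{theorem}[Sharp bounds from several studies]\label{thm:multi}
In this setting, suppose Assumption \ref{as:quad} holds and both $H^\pm(\varrho)>-\infty$ for some $\varrho\in(0,1)$. Then for small $s$ the joint identified set is a nonempty interval, with endpoints
\[
\tb\pm sH^\pm(1)+o(s).
\]
\end{theorem}

The finiteness condition says that the budgets are more than enough to explain the disagreement. It holds automatically when the studies agree.

\begin{corollary}\label{cor:multi}
Under the conditions of Theorem \ref{thm:multi}:
\begin{enumerate}
\item[(a)] Suppose $P_1=\dots=P_K$, and let $\tb_{k,s}$ be the effect transported from study $k$. For convex weights $\alpha_k$, every $\theta$ in the joint identified set satisfies
\[
\Big|\theta-\sum_k\alpha_k\tb_{k,s}\Big|\le s\sqrt\Sigma\,\Big|\sum_k\alpha_k\delta^{(k)}\Big|+o(s).
\]
\item[(b)] If in addition the studies agree and the common law is balanced, then
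\[
H^\pm(1)=\sqrt\Sigma\ \operatorname{dist}\big(0,\operatorname{conv}\{\delta^{(1)},\dots,\delta^{(K)}\}\big).
\]
\item[(c)] Let two studies agree, with possibly different reference laws. Suppose the first has no selection budget, the second has no confounding budget, and each alone has first-order half-width $sB$. If $\sigma_0\sigma_1>0$ with positive probability, then $H^\pm(1)<B$.
\end{enumerate}
\end{corollary}

In part (b), each study is a point in a plane whose axes are confounding and selection. Pooling moves through the convex hull of these points, and the worst-case bias is proportional to the distance from the origin. Studies on the same axis add nothing to the best of them. A representative observational study and an unrepresentative trial lie on different axes. If their first-order half-widths are $B_1$ and $B_2$, the joint half-width $B$ satisfies
\[
\frac1{B^2}=\frac1{B_1^2}+\frac1{B_2^2}.
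\]
This is the rule for pooling independent errors, although the two biases here are chosen jointly and adversarially.

\section{Discussion}\label{sec:disc}

The efficiency bound of a transported effect also governs its sensitivity to hidden confounding and selection. The two violations must share this quantity. This determines the sharp bounds, the minimax risk, and the value of combining different designs.

The results have limits. We give no closed form for large budgets outside the region of Theorem \ref{thm:exact}, and the other sharp bounds are first-order. By Corollary \ref{cor:add}(c), the first-order gain over adding two separately sharp bounds is at most a factor $\sqrt2$ for locally quadratic costs. The budgets must come from subject knowledge. Confidence intervals for fixed budgets would need to account for the estimation of $\Sigma$. Finally, Theorem \ref{thm:multi} concerns identification only, and the exact minimax risk with several studies remains open.

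\appendix
\section*{Appendix}

\section{Background}

The distance between two measures means $\sup_{|g|\le1}|\int g\,dM-\int g\,dM'|$. We use three classical results.
\begin{itemize}
\item \emph{Rearrangement} \citep{cambanis}. For two bounded variables with given laws, the mean of a convex function of their sum is largest when they are comonotone and smallest when they are antitone.
\item \emph{Minimax} \citep{fan}. Let a real function be concave and upper semicontinuous in $x$ on a compact convex set, and convex in $y$ on a convex set. Then $\inf_y\max_x=\max_x\inf_y$.
\item \emph{Van Trees} \citep{gill}. In a regular one-parameter model with information $I(t)$, the Bayes risk for a smooth $\psi(t)$ is at least $(\E\psi')^2/(\E I+I_0)$. Here expectations are over a smooth prior that vanishes at its endpoints and has information $I_0$.
\end{itemize}

The first lemma corrects approximate marginals.

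\begin{lemma}\label{lem:repair}
Let $F_0,F_1$ be any laws of $(X,Y)$ with a common $X$-marginal. If each $(X,Y^a)$-marginal $M_a$ of a law $M$ is within $\eta$ of $F_a$, then $M$ is within $2\eta$ of a coupling of $(F_0,F_1)$.
\end{lemma}

\begin{proof}
Let $k_a=d(M_a\wedge F_a)/dM_a$ and $M'=k_0(X,Y^0)k_1(X,Y^1)M$. Since $1-k_0k_1\le(1-k_0)+(1-k_1)$, the measure $M'\le M$ has mass at least $1-\eta$. The measures $F_a-M_a'$ are nonnegative and have a common $X$-marginal. Couple them independently given $X$ and add the result to $M'$.
\end{proof}

The second lemma is a Cauchy--Schwarz inequality for locally quadratic costs.

\begin{lemma}\label{lem:upper}
Suppose Assumption \ref{as:quad} holds, $\eta\in(0,1/2)$ and $|\delta|\le1$. There is a constant $L$, depending only on $\eta$, $\epsilon$ and the costs, such that every completion in $\mathcal M(\delta)$ has the following properties.
\begin{enumerate}
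\item[(i)] $\E(|e-\pi|+|w-1|)\le L|\delta|$, and the law of $(X,Y^a)$ is within $L|\delta|$ of $F_a$.
\item[(ii)] If $|C'|,|D'|\le B$, then
\[
|\E\{(w-1)D'-\zeta C'\}|\le\frac{\delta_1\|C'\|+\delta_2\|D'\|}{1-\eta}+LB|\delta|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I$ be the indicator of $|e-\pi|+|w-1|\le\beta$. Assumption \ref{as:quad} gives
\[
\|I\zeta\|\le\frac{\delta_1}{1-\eta},\qquad\|I(w-1)\|\le\frac{\delta_2}{1-\eta},\qquad\E\{(1-I)(|e-\pi|+|w-1|)\}\le\frac{|\delta|^2}{\nu}.
\]
These imply (ii) and the first claim of (i). Since $\int g\,dF_1=\E\{(e/\pi)g(X,Y^1)\}$, the law of $(X,Y^1)$ is within $\E|e-\pi|/\epsilon$ of $F_1$. The control arm is the same.
\end{proof}

The third lemma turns a first-order perturbation into an exact completion. For a coupling $R$ and $\lambda\in(0,1)$, define a law $R_\lambda$ of $X$ and $U=(Y^0,Y^1,J)$ as follows. Draw $J\sim\mathrm{Bern}(\lambda)$. Use $R$ if $J=0$, and use the conditionally independent coupling if $J=1$. Then $J$ is independent of $(X,Y^a)$ for each $a$. Hence, if $z_0(X,Y^0)$ and $z_1(X,Y^1)$ have mean zero given $X$,
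\begin{equation}\label{eq:lift}
\E_{R_\lambda}\{(J/\lambda)(z_0+z_1)\mid X,Y^a\}=z_a .
\end{equation}

A \emph{direction} is a square-integrable pair $(\omega,\xi)$ with $\E_{R_\lambda}(\omega\mid V)=0$ and $\E_{R_\lambda}(\xi\mid X)=0$. With $\ell=\{\pi/(1-\pi)\}^{1/2}$, its \emph{tilts} are
\[
t_1=\E_{R_\lambda}(\omega-\xi/\ell\mid X,Y^1),\qquad t_0=\E_{R_\lambda}(\omega+\ell\xi\mid X,Y^0).
\]
The centering terms in $D$ and $C$ are orthogonal to $\omega$ and $\xi$, respectively, so
\begin{equation}\label{eq:pair}
\E_{R_\lambda}(\omega D-\xi C)=\E_{R_\lambda}\{r(t_1Y^1-t_0Y^0)\}.
\end{equation}
This identity also holds for any bounded pseudo-outcome, and with $R$ in place of $R_\lambda$.

\begin{lemma}\label{lem:build}
Let $(\omega,\xi)$ be a direction, and let $d_0,d_1$ be as in Section \ref{sec:multi}, possibly zero. Suppose all four are bounded by $B$. Put
\[
T_a=t_a+d_a,\qquad\bar T=\E_{R_\lambda}(T_a\mid X),\qquad g=\bar T+\frac J\lambda(T_1+T_0-2\bar T),\qquad p=1+s(g-\omega).
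\]
Suppose $|s|B/\lambda$ is below a constant depending only on $\epsilon$. Then the observed law with propensity score $\pi$ and arm laws $(1+sd_a)F_a$ has a completion with source law $pR_\lambda$, target law $r(1+sg)R_\lambda$, and
\[
w-1=\frac{s\omega}p,\qquad\zeta=\frac{s\xi}p,\qquad\theta=\tb+s\,\E_{R_\lambda}\{r(T_1Y^1-T_0Y^0)\}.
\]
Here $\tb$ is the value at $P$, and $p=1+O(|s|B/\lambda)$ uniformly.
\end{lemma}

\begin{proof}
The mean $\bar T=\E_{R_\lambda}(\omega\mid X)+\bar d$ does not depend on $a$ and has mean zero given $V$. By \eqref{eq:lift}, $\E_{R_\lambda}(g\mid X,Y^a)=T_a$. Define $w$ and $e$ by the displayed formulas. Smallness ensures $p,w>0$ and $e\in(0,1)$. We have
\[
ep=\pi\{1+s(g-\omega+\xi/\ell)\},\qquad(1-e)p=(1-\pi)\{1+s(g-\omega-\ell\xi)\}.
\]
Their conditional means given $(X,Y^1)$ and $(X,Y^0)$ are $\pi(1+sd_1)$ and $(1-\pi)(1+sd_0)$. So the observed law is correct. Finally, $wp=1+sg$ has mean one given $V$ under $R_\lambda$. This gives $\E(w\mid V)=1$, the stated target law, and the formula for $\theta$.
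\end{proof}

\section{Proof of Lemma \ref{lem:id}}

\begin{proof}
For any bounded $g(Z)$,
\begin{equation}\label{eq:ideal}
\E\{h\,g(Z)\mid X,U\}=w\{\pi g(X,1,Y^1)+(1-\pi)g(X,0,Y^0)\}.
\end{equation}
Thus $\E(h\phi)=\E(wD)=\theta-\tb$. Also $0=\E\phi=\E\{e\phi^1+(1-e)\phi^0\}=\E(D+\zeta C)$. Subtracting gives \eqref{eq:bias}. Pointwise, $C^2+D^2=\pi(\phi^1)^2+(1-\pi)(\phi^0)^2$, which has mean $\Sigma$ under every coupling.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}

\begin{proof}
In the chi-squared case $\E(h-1)^2\le|\delta|^2$, so the inequality in (a) follows from \eqref{eq:bias} by Cauchy--Schwarz. Also $\E f(h_\kappa)=\kappa^2\Sigma$ and $\E(h_\kappa\phi)=\kappa\Sigma$. It remains to prove the statement of (b) for both choices of $f$. In both, $h_\kappa$ takes values in a compact subset of $(0,\infty)$.

\emph{Upper bound.} There are bounded functions $g_0,g_1$ with
\[
f'(h_\kappa)=2\kappa\phi+g_0(V)+g_1(X)(A-\pi).
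\]
For entropy this uses $\log m_A-\log m=(A-\pi)\log(m_1/m_0)$. By \eqref{eq:ideal}, $\E(h\mid V)=1$ and $\E\{h(A-\pi)\mid X\}=0$, and $h_\kappa$ has the same two properties. Let
\[
B_f=f(h)-f(h_\kappa)-f'(h_\kappa)(h-h_\kappa)\ge0 .
\]
Taking expectations and using $\E f(h_\kappa)=|\delta|^2$ gives
\begin{equation}\label{eq:gap}
2\kappa\{\E(h_\kappa\phi)-(\theta-\tb)\}=\{|\delta|^2-\E f(h)\}+\E B_f .
\end{equation}
Both terms on the right are nonnegative on $\mathcal M(\delta)$.

\emph{Sufficiency.} The function $u\mapsto uf(1/u)$ is convex. The weight $h_\kappa(x,a,y)$ is nondecreasing in $y$ for $a=1$ and nonincreasing for $a=0$. By rearrangement and mixing, $\E_G\{uf(1/u)\}$ ranges exactly over $[b_-,b_+]$ as $G$ ranges over the couplings of $(G_0,G_1)$.

Choose $G$ with value $\delta_2^2$. Take $U=(Y^0,Y^1)$, source law $uG$, and
\[
w=\frac1u,\qquad e=\frac{\pi}{u\,h_\kappa(X,1,Y^1)} .
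\]
The measure $euG$ has $(X,Y^1)$-marginal $\pi F_1$, and $(1-e)uG$ has $(X,Y^0)$-marginal $(1-\pi)F_0$. So the observed law is $P$. The measure $wuG=G$ has $V$-marginal $P_V$, so $\E(w\mid V)=1$. This completion has $h=h_\kappa$ and $\E c_2=\delta_2^2$, and therefore $\E c_1=\delta_1^2$. It attains the bound.

\emph{Necessity.} Take a sequence in $\mathcal M(\delta)$ whose effects approach the bound. By \eqref{eq:gap}, $\E B_f\to0$ and $\E c_1+\E c_2\to|\delta|^2$. Neither cost exceeds its budget, so $\E f(w)\to\delta_2^2$.

By strict convexity, for each $\eta>0$ the term $B_f$ is at least a fixed positive multiple of $|h-h_\kappa|$ when $|h-h_\kappa|\ge\eta$. Thus $\E|h-h_\kappa|\to0$. The definition of $B_f$ then gives $\E|f(h)-f(h_\kappa)|\to0$.

By \eqref{eq:ideal}, $wu=\E(h/h_\kappa\mid X,U)$, so $\E|wu-1|\to0$. Moreover $0\le f(w)\le\E\{f(h)\mid X,U\}$, and the right side is bounded up to a term that tends to zero in $L_1$. Since $u$ is bounded away from zero and infinity, it follows that $\E|f(w)-f(1/u)|\to0$. Hence
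\[
\E\{w\,uf(1/u)\}\to\delta_2^2 .
\]
By \eqref{eq:ideal} again, the $w$-weighted source law has $(X,Y^a)$-marginal within $\E|h-h_\kappa|/\epsilon$ of $G_a$. Lemma \ref{lem:repair} places it within $o(1)$ of a coupling of $(G_0,G_1)$. Therefore $\delta_2^2\in[b_-,b_+]$.
\end{proof}

\section{Proofs of Theorem \ref{thm:local}, Corollary \ref{cor:add} and Proposition \ref{prop:odds}}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Fix $\eta\in(0,1/2)$. The variables $C$ and $D$ are bounded in terms of $\epsilon$, and all constants below depend only on $\eta$, $\epsilon$ and the costs.

Take a completion in $\mathcal M(\delta)$. By Lemmas \ref{lem:upper}(i) and \ref{lem:repair}, its law of $(X,Y^0,Y^1)$ is within $O(|\delta|)$ of a coupling $R$. The norms of $C$ and $D$ under the two laws differ by $O(|\delta|^{1/2})$. Now \eqref{eq:bias} and Lemma \ref{lem:upper}(ii) give
\[
|\theta-\tb|\le H(\delta)/(1-\eta)+O(|\delta|^{3/2}).
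\]

Conversely, let $R$ attain $H(\delta)$. Apply Lemma \ref{lem:build} with $\lambda=\eta$, $d_a=0$ and
\[
\omega=\frac{\delta_2D}{\|D\|_{R_\lambda}+\eta},\qquad\xi=-\frac{\delta_1C}{\|C\|_{R_\lambda}+\eta},\qquad s=\pm(1+\eta)^{-2}.
\]
These directions are uniformly $O(|\delta|)$. For small $|\delta|$ we therefore have $p\ge(1+\eta)^{-2}$ and $|e-\pi|+|w-1|\le\beta$. Then
\[
\E c_1\le(1+\eta)^2s^2\,\E_{R_\lambda}(\xi^2/p)\le\delta_1^2,
\]
and likewise $\E c_2\le\delta_2^2$. Now use \eqref{eq:pair}, the inequality $x^2/(x+\eta)\ge x-\eta$, and $\|\cdot\|_{R_\lambda}\ge\sqrt{1-\eta}\,\|\cdot\|_R$. They give
\[
\pm(\theta-\tb)\ge(1+\eta)^{-2}\big\{\sqrt{1-\eta}\,H(\delta)-2\eta|\delta|\big\}.
\]
Let $\delta\to0$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:add}]
Part (a) is Cauchy--Schwarz in the plane.

For (b), $B_1=\delta_1\sqrt{\Sigma-\gamma_-}$ and $B_2=\delta_2\sqrt{\gamma_+}$, so equality holds exactly when $\gamma_-=\gamma_+$. The coupling enters $\|D\|_R^2$ only through $-2\E\{r^2\Cov_R(Y^0,Y^1\mid X)\}$. Where $\sigma_0\sigma_1>0$, this covariance is positive for the comonotone coupling and negative for the antitone one. Elsewhere it is zero.

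For (c), take $\gamma=t\gamma_++(1-t)\gamma_-$. This gives $H(\delta)\ge\sqrt{1-t}\,B_1+\sqrt t\,B_2$, and we maximize over $t\in[0,1]$. A balanced law has $\gamma_-=0$ and $\gamma_+=\Sigma$, which gives equality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:odds}]
The restrictions give $|\zeta|\le\delta_1\{\pi(1-\pi)\}^{1/2}+O(|\delta|^2)$ and $|w-1|\le\delta_2+O(|\delta|^2)$. As above, the completion is within $O(|\delta|)$ of a coupling $R$. Since $\E(\zeta\mid X)=0$ and $\E(w-1\mid V)=0$, we may subtract $\med_R(C\mid X)$ from $C$ and $\med_R(D\mid V)$ from $D$ in \eqref{eq:bias}. The variable $\{\pi(1-\pi)\}^{1/2}C$ equals $r\bar Y$ up to a function of $X$. The upper bound on $|\theta-\tb|$ follows.

Conversely, fix $R$ and $\lambda$. With medians taken under $R_\lambda$, let
\[
\omega=\delta_2\operatorname{sgn}\{D-\med(D\mid V)\},\qquad\xi=-\delta_1\{\pi(1-\pi)\}^{1/2}\operatorname{sgn}\{C-\med(C\mid X)\}.
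\]
At ties, assign the sign a value in $[-1,1]$ that makes the conditional mean zero. Lemma \ref{lem:build} with $d_a=0$ and $s=\pm(1-\lambda)$ gives completions that obey the restrictions for small $|\delta|$. Mean absolute deviations about the median under $R_\lambda$ are at least $1-\lambda$ times those under $R$. By \eqref{eq:pair}, $\pm(\theta-\tb)$ is thus at least $(1-\lambda)^2$ times the stated expectation at $R$. Since $R$ and $\lambda$ are arbitrary, and the required smallness of $|\delta|$ does not depend on $R$, the result follows.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}

\begin{proof}
(a) On $\mathcal N_n(M)$, Assumption \ref{as:pos} holds with $\epsilon/2$ for large $n$. The nuisance functions change by $O(n^{-1/2})$ in supremum norm, and the arm laws change by the same order in distance. By Lemma \ref{lem:repair}, $H(\delta)$ changes by $o(|\delta|)$. Theorem \ref{thm:local} then gives numbers $H_n=H(\delta)+o(|\delta|)$ such that each $\Theta'(\delta)$ contains $\tb'\pm H_n$, where $\tb'=\tb(P',Q')$. Averaging over the two signs,
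\[
\sup_{\theta\in\Theta'(\delta)}\E_{P',Q'}(\hat\theta-\theta)^2\ge\E_{P',Q'}(\hat\theta-\tb')^2+H_n^2 .
\]

Consider the path
\[
dP_t=(1+t\phi/n_1)\,dP,\qquad dQ_t=\{1+t(\tau-\tb)/n_2\}\,dQ,\qquad|t|\le cM\sqrt n .
\]
It lies in $\mathcal N_n(M)$ for a small constant $c$. The functional is smooth in $(t/n_1,t/n_2)$ near zero, with gradient $(\Sigma,\Var_Q(\tau))$ at zero. So its derivative in $t$ and the Fisher information of the sample both equal $v_n+o(1/n)$, uniformly in $t$. A rescaled smooth prior has information $L/(M^2n)$, with $L$ independent of $M$ and $n$. By the van Trees inequality, the maximum risk for $\tb'$ is at least $v_n-L/(M^2n)-o(1/n)$. Choose $M$ with $L/M^2<\eta$.

(b) Write $\hat\theta^{dr}-\tb=S_n+E_n$, where $S_n$ is the source average of $\phi$ plus the target average of $\tau-\tb$. Then $\E S_n=0$ and $\Var S_n=v_n$. Within a fold, given its training data, the remainder has variance $O\{(\|\hat\phi-\phi\|^2+\|\hat\tau-\tau\|^2)/n\}$ and mean
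\[
\E\left[\hat r(\hat\pi-\pi)\left\{\frac{\hat\mu_1-\mu_1}{\hat\pi}+\frac{\hat\mu_0-\mu_0}{1-\hat\pi}\right\}\right]-\E\{(\hat r-r)(\hat\tau-\tau)\}.
\]
Assumption \ref{as:rate} gives $\E E_n^2=o(1/n)$. For $\theta\in\Theta(\delta)$, the risk is thus $v_n+(\theta-\tb)^2+o(n^{-1}+|\delta|^2)$. Theorem \ref{thm:local} completes the proof, and each step is uniform as claimed.
\end{proof}

\section{Proofs of Theorem \ref{thm:multi} and Corollary \ref{cor:multi}}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Mixing with a common coin shows that the joint identified set is an interval. We treat its upper endpoint; replacing $Y$ by $1-Y$ gives the lower one.

\emph{Upper bound.} Fix an allocation, and take completions with a common target law $G$. By Lemma \ref{lem:upper}(i), each source law of $(X,Y^0,Y^1)$, weighted by $r_k$, is within $O(s)$ of $G$. Its $(X,Y^a)$-marginals are within $O(s)$ of the reference arm laws with $V\sim Q$. By Lemma \ref{lem:repair}, $G$ is within $O(s)$ of a coupling $R$. Since $r_k\ge\epsilon$, this one coupling, with $V\sim P_k$, is within $O(s)$ of the $k$th source law for every $k$.

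Apply \eqref{eq:bias} and Lemma \ref{lem:upper}(ii) to the pseudo-outcome $y_k$ in study $k$. The variables $C_k,D_k$ change uniformly by $O(s)$ between $P_k$ and $P_{k,s}$. Summing over $k$ gives
\begin{equation}\label{eq:multiupper}
|\theta-\tb-s\Lambda(\mathbf y)|\le s\max_RN(\mathbf y,R)+o(s),
\end{equation}
uniformly over the completions. Optimizing over $\mathbf y$ proves the upper bound. The matching lower bound takes four steps.

\emph{Step 1: a least favorable coupling.} Viewed as laws with $V\sim Q$, the couplings form a weakly compact convex set. Each squared norm in $N$ is a constant plus a term $\E_{Q,R}\{g_0(X,Y^0)g_1(X,Y^1)\}$, with $g_0,g_1$ bounded. This term is continuous in $R$. Indeed, the marginals are fixed, so approximating each $g_a$ in $L_2$ by bounded continuous functions approximates it uniformly in $R$. Hence $N$ is continuous and concave in $R$. It is convex in $\mathbf y$.

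The function $H^+$ is concave and finite near $1$, so it is continuous there. Given $\eta>0$, choose $\varrho<1$ with $H^+(\varrho)\ge H^+(1)-\eta$. The minimax theorem gives a coupling $R$ such that $\Lambda(\mathbf y)+\varrho N(\mathbf y,R)\ge H^+(\varrho)$ for all $\mathbf y$. Choose $\lambda>0$ with $\varrho'=\varrho/\sqrt{1-\lambda}<1$. Then
\[
\Lambda(\mathbf y)+\varrho'N(\mathbf y,R_\lambda)\ge H^+(1)-\eta\quad\text{for all }\mathbf y .
\]

\emph{Step 2: directions with a common tilt.} Consider directions $(\omega_k,\xi_k)$ for the $K$ studies with
\[
\|\xi_k\|_{k,R_\lambda}\le\varrho'\delta_1^{(k)},\qquad\|\omega_k\|_{k,R_\lambda}\le\varrho'\delta_2^{(k)} .
\]
They form a weakly compact convex set. Let $t_{ka}$ be their tilts, and put $T_{ka}=t_{ka}+d_{ka}$. By Cauchy--Schwarz and \eqref{eq:pair}, $\Lambda(\mathbf y)+\varrho'N(\mathbf y,R_\lambda)$ is the maximum over this set of
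\begin{equation}\label{eq:affine}
\sum_k\E_{Q,R_\lambda}\big(T_{k1}y_k^1-T_{k0}y_k^0\big).
\end{equation}
A second use of the minimax theorem gives directions for which \eqref{eq:affine} is at least $H^+(1)-\eta$ for every allocation. Any bounded function of $Z$ can be added to one $y_j$ and subtracted from another $y_k$. Since \eqref{eq:affine} stays bounded below, the functions $T_{ka}$ must equal a common $T_a$ almost surely. Therefore
\[
\E_{Q,R_\lambda}(T_1Y^1-T_0Y^0)\ge H^+(1)-\eta .
\]

\emph{Step 3: bounded directions.} Conditional means in this step are under $R_\lambda$. With $\bar T=\E(T_a\mid X)$, write $\omega_k=\bar T-\bar d_k+\omega_k^\circ$, where $\E(\omega_k^\circ\mid X)=0$. Truncate $\bar T$ at levels $\pm M$ and recenter it given $V$. Truncate each $\omega_k^\circ$ and $\xi_k$ at the same levels and recenter them given $X$. This yields bounded directions that converge in $L_2$ to the original ones as $M\to\infty$.

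Components with zero budget remain zero for large $M$. This is immediate for $\xi_k$. If $\delta_2^{(k)}=0$, then $\omega_k^\circ=0$ and $\bar T=\bar d_k$ is already bounded.

Let $T_{ka}^M$ be the resulting values of $t_{ka}+d_{ka}$, and let $z_{ka}=T_{1a}^M-T_{ka}^M$. These differences are bounded, have mean zero given $X$, and tend to zero in $L_2$. We remove them as follows.
\begin{itemize}
\item If $\delta_2^{(k)}>0$, add $(J/\lambda)(z_{k0}+z_{k1})$ to $\omega_k$.
\item Otherwise $\delta_1^{(k)}>0$, and we add $(J/\lambda)(z_{k0}/\ell_k-\ell_kz_{k1})$ to $\xi_k$.
\end{itemize}
By \eqref{eq:lift}, either change increases $t_{ka}$ by exactly $z_{ka}$. All studies now have bounded directions and a common pair $(T_0,T_1)$. For a large fixed $M$, every component with a positive budget has norm strictly below that budget, and
\[
\E_{Q,R_\lambda}(T_1Y^1-T_0Y^0)\ge H^+(1)-2\eta .
\]

\emph{Step 4: exact completions.} Apply Lemma \ref{lem:build} in each study. The function $g$ depends only on $(T_0,T_1)$, so the target laws coincide. By Assumption \ref{as:quad}, the two expected costs in study $k$ are $s^2\|\xi_k\|_{k,R_\lambda}^2\{1+o(1)\}$ and $s^2\|\omega_k\|_{k,R_\lambda}^2\{1+o(1)\}$. They are within budget for small $s$. The common effect is at least $\tb+s\{H^+(1)-2\eta\}$, and $\eta$ was arbitrary.
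\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:multi}]
(a) Take $y_k=\alpha_kY$ in \eqref{eq:multiupper}. Then
\[
\max_RN(\mathbf y,R)=H\Big(\sum_k\alpha_k\delta^{(k)}\Big)\le\sqrt\Sigma\,\Big|\sum_k\alpha_k\delta^{(k)}\Big|.
\]

(b) The same allocations give the upper bound, and we may assume $\Sigma>0$. Write the point of the convex hull nearest to the origin as $\rho_0(\sqrt{1-q},\sqrt q)$. By the projection property,
\begin{equation}\label{eq:proj}
\delta_1^{(k)}\sqrt{1-q}+\delta_2^{(k)}\sqrt q\ge\rho_0\quad\text{for every }k .
\end{equation}
Let $\varepsilon^a=Y^a-\mu_a$. Let $R$ use an independent coin to set $\varepsilon^0=-\varepsilon^1$ with probability $q$, and $\varepsilon^0=\varepsilon^1$ otherwise. Then $\|D\|_R^2=q\Sigma$ and $\|C\|_R^2=(1-q)\Sigma$.

For constants $x_k,x_k'\ge0$, the direction $(x_kD,-x_k'C)$ has tilts $2\kappa_kr\varepsilon^1$ and $-2\kappa_kr\varepsilon^0$, where $\kappa_k=qx_k+(1-q)x_k'$. By \eqref{eq:proj}, the constants can be chosen so that each direction is within its budget and $\kappa_k=\rho_0/\sqrt\Sigma$ for all $k$. The tilts then coincide. For every allocation, Cauchy--Schwarz and \eqref{eq:pair} give
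\[
N(\mathbf y,R)\ge\frac{2\rho_0}{\sqrt\Sigma}\,\E_R\{r^2(\varepsilon^1Y^1+\varepsilon^0Y^0)\}=\rho_0\sqrt\Sigma .
\]

(c) Take $y_1=y_2=Y/2$. Each of the two terms of $N$ is at most $B/2$. The first equals $B/2$ only if $\Cov_R(Y^0,Y^1\mid X)$ is maximal almost surely, and the second only if it is minimal almost surely. These conditions are incompatible where $\sigma_0\sigma_1>0$. The maximum over $R$ is attained, so it is strictly less than $B$.
\end{proof}

\end{document}
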